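# A Short Proof of Query-Efficient Active Learning under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider labeling an arbitrary pool of examples in $\mathbb{R}^d$ whose hidden labels come from a halfspace corrupted by Massart noise of rate $\eta$. Kontonis, Ma and Tzamos showed that $\tilde O(d^3\log^3(1/\epsilon))$ threshold statistical queries suffice to reach error $\eta+\epsilon$ in polynomial time. Their algorithm uses the queries to build a separation oracle for Vaidya's cutting-plane method.

We give a simpler proof, which also lowers the bound to $O(d^2\log(1/\epsilon)\log(d/\epsilon))$. Each round estimates one vector, runs a perceptron that makes no queries, and labels each example with probability equal to its margin. The analysis uses the classical perceptron argument and Hoeffding's inequality.

## 1 Introduction

When labels are costly, a learner would like to classify a large pool of examples after asking a labeler only a few questions. Asking for individual labels does not achieve this: even for halfspaces in the plane, error $\epsilon$ can require $\Omega(1/\epsilon)$ of them [7].

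**Active Learning with Richer Queries** Kontonis, Ma and Tzamos [15] introduced threshold statistical queries, each of which compares a sum over the labeled pool with a number. Their main theorem says that $\mathrm{poly}(d,\log(1/\epsilon))$ such queries suffice for halfspaces with Massart noise. The proof has two nested loops. The outer loop rescales the unlabeled examples and labels an $\Omega(1/d)$ fraction of them. The inner loop is a cutting-plane method that returns to the labeler for every cut. This suggests the following question.

*Can a single estimated vector replace the entire cutting-plane search?*

We show that it can, once the examples to be labeled are chosen at random.

### 1.1 Learning Model and Our Contribution

The pool is a list $x_1,\dots,x_n\in\mathbb{R}^d$, in which repeated points count as distinct examples. We set $\mathrm{sign}(0)=1$. The model is that of [15].

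**Definition 1.1** (Threshold Statistical Queries). *Let $y_1,\dots,y_n\in\{\pm1\}$ be the hidden labels. A threshold statistical query (TSQ) specifies $\phi:[n]\times\{\pm1\}\to\mathbb{R}$ and $\tau\in\mathbb{R}$. The labeler reports whether $\sum_i\phi(i,y_i)\ge\tau$.*

**Definition 1.2** (Persistent Massart Noise). *Let $h_i=\mathrm{sign}(w^*\cdot x_i)$ for an unknown $w^*$. The labels are drawn once, independently, with $\Pr(y_i\ne h_i)=\eta_i\le\eta<1/2$. The learner knows $\eta$ but not the $\eta_i$. The error of a labeling $\hat f:[n]\to\{\pm1\}$ is $\mathrm{err}(\hat f)=|\{i:\hat f(i)\ne y_i\}|/n$.*

**Theorem 1.3.** *For $\epsilon,\delta\in(0,1)$ there are*
$$Q=O\big(d^2\log(2/\epsilon)\log(2d/\epsilon)\big),\qquad n_0=O\big(d^2\epsilon^{-3}(Q+\log(1/\delta))\big)$$
*and an algorithm with the following guarantee. For every pool of $n\ge n_0$ examples in $\mathbb{R}^d$, labeled by a halfspace with Massart noise of any rate $\eta\in[0,1/2)$, it makes at most $Q$ TSQs and runs in $\mathrm{poly}(n)$ time. With probability at least $1-\delta$, its output satisfies $\mathrm{err}(\hat f)\le\eta+\epsilon$.*

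Time counts operations on real numbers, including the square roots that [15] also uses to normalize vectors. Theorem 1.3 implies the main theorem of [15] (Theorem 1.4 there). It assumes nothing about the geometry of the pool, and $Q$ does not depend on $n$, $\eta$, $\delta$ or the bit length of the examples.

The proof needs no cutting-plane method or inverse-margin separation oracle. It also drops the random starting direction, the restarts, the subsampling and the error-testing queries of [15]. We keep the outer loop, whose rescaling step never looks at labels. For real inputs we quote a published algorithm for that step, as [15] does. For rational inputs, Appendix B gives a short direct substitute, so the whole argument is elementary if time is measured in the length of the input.

### 1.2 Related Works

**Learning Halfspaces with Massart Noise** The only earlier proof of this theorem that we know is in [15]. The closest work in technique is by Diakonikolas, Gouleakis and Tzamos [8]. They find a vector with negative LeakyReLU loss, a surrogate related to that of Bylander [2], and label the examples whose margin exceeds a threshold. Their Lemma 2.5 shows that a good threshold exists by averaging over a uniformly random one. The mass it guarantees is only proportional to $\epsilon$, which is too small here. Our main observation is that an *independent* random threshold for each example removes this factor. The simple learners of [3, 11] assume a margin and make $\mathrm{poly}(1/\epsilon)$ label-dependent updates.

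**Learning from Aggregate Statistics** Patrini et al. [17] and Daniely and Feldman [6] exploit losses that depend on the labels only through the Chow vector $\mathbf{E}[yx]$, and we use the same property. Our perceptron analysis is Novikoff's [16]. We handle the reuse of persistent labels by a union bound over transcripts, a standard device in adaptive data analysis [12].

**Rescaling the Examples** Repeatedly rescaling the data and labeling part of it goes back to Blum et al. [1]. Forster's transform [13] was used for this purpose in active learning by [14] and under Massart noise by [9]. Strongly polynomial algorithms for it appear in [10, 5]. Appendix B adapts the row-reweighting argument of Cohen et al. [4].

## 2 Learning Halfspaces under Massart Noise

This section describes the algorithm behind Theorem 1.3. The proofs are in Appendix A. A weak learner spends $O(d\log(d/\epsilon))$ queries to label an $\Omega(1/d)$ fraction of the remaining examples, and we call it $O(d\log(1/\epsilon))$ times.

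We first make two reductions. If $\eta+\epsilon\ge1/2$, one TSQ finds the majority label, which is accurate enough. So assume $\eta+\epsilon<1/2$. Next, replace $x_i$ by $(x_i,1)$ and $w^*$ by $(w^*,\theta)$ for a sufficiently small $\theta>0$. The examples now lie in $\mathbb{R}^D$, where $D=d+1$, and
$$h_i\,(w^*\cdot x_i)>0\quad\text{for all }i. \tag{1}$$
Throughout, we use the parameters
$$\beta=1-2\eta,\qquad \lambda=\beta-\frac\epsilon2,\qquad \gamma=\frac1{4D},\qquad \rho=\frac{\epsilon\gamma}{8}.$$
Note that $\beta>2\epsilon$.

### 2.1 A Weak Learner from One Chow Vector

The weak learner receives the examples in the following form.

**Definition 2.1** (Spread Embedding). *Let $R\subseteq[n]$ have size $m$. Vectors $(u_i)_{i\in R}$ in $\mathbb{R}^k$, where $1\le k\le D$, form a spread embedding of $R$ if*

- *$\|u_i\|\le1$ for all $i\in R$, and $\frac1m\sum_{i\in R}u_iu_i^\top=\gamma I$;*
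- *some unit vector $v$, unknown to the learner, satisfies $h_i(v\cdot u_i)\ge0$ for all $i\in R$.*

Some of the $u_i$ may be zero. Define the Chow vector and the average margin by
$$c=\frac1m\sum_{i\in R}y_iu_i,\qquad N(w)=\frac1m\sum_{i\in R}|w\cdot u_i|.$$
The learner can compute $N$ without queries. Since $|t|\ge t^2$ on $[-1,1]$,
$$N(w)\ge\gamma\quad\text{for every unit vector }w. \tag{2}$$
Massart noise gives $\mathbf{E}[c\cdot v]\ge\beta N(v)$. All we need from the labels is an approximate version of this inequality:
$$c\cdot v\ge\beta N(v)-\rho. \tag{3}$$

**Theorem 2.2.** *Fix a spread embedding of $m$ examples and labels that satisfy (3). With probability at least $1-2e^{-\rho^2m/2}$ over its own coins, Algorithm 1 labels at least $\gamma m/2$ examples, and at most an $\eta+\epsilon/2$ fraction of the labels it assigns are wrong.*

---

**Algorithm 1** WEAK LEARNER (Label each example with probability equal to its margin)

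**Input:** a spread embedding $(u_i)_{i\in R}$. **Output:** labels for a subset of $R$.

1. Locate each coordinate of $c$ in $[-1,1]$ by binary search, using $\lceil\log_2(D/\rho)\rceil$ TSQs. Let $\hat c$ be the vector of midpoints of the final intervals.
2. Set $w=0$. While $\hat c\cdot w\le\lambda N(w)$, add to $w$ the vector
$$g=\hat c-\frac\lambda m\sum_{i\in R}\mathrm{sign}(w\cdot u_i)\,u_i .$$
If more than $1/\rho^2$ updates occur, stop and label nothing.
3. Scale $w$ to unit length. Independently for each $i\in R$, assign the label $\mathrm{sign}(w\cdot u_i)$ with probability $|w\cdot u_i|$, and otherwise leave $i$ unlabeled.

---

The halfspace found in Step 2 may have large error on $R$, so Step 3 is essential. Let $z_i\in\{0,\pm1\}$ be the label assigned to $i$, with $0$ meaning unlabeled. Then $\mathbf{E}z_i=w\cdot u_i$ and $\mathbf{E}|z_i|=|w\cdot u_i|$, so
$$\mathbf{E}\sum_{i\in R}y_iz_i=m\,(c\cdot w),\qquad \mathbf{E}\sum_{i\in R}|z_i|=m\,N(w). \tag{4}$$
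The first sum counts correct labels minus wrong ones, and the second counts all assigned labels. Step 2 makes the ratio of their expectations at least about $1-2\eta$, which corresponds to error about $\eta$. By (2), we expect to assign at least $\gamma m$ labels however small $\epsilon$ is. The perceptron may take $\mathrm{poly}(d/\epsilon)$ steps, but none of them involves the labeler.

### 2.2 From Weak Learning to Strong Learning

To repeat Algorithm 1, we need a spread embedding of whichever examples remain. This is a weak form of Forster's transform.

**Lemma 2.3.** *Given $R\subseteq[n]$ with $|R|\ge2D$, a deterministic algorithm computes a spread embedding of $R$ in $\mathrm{poly}(n)$ time without making queries.*

---

**Algorithm 2** STRONG LEARNER (Label the pool up to error $\eta+\epsilon$)

**Input:** the pool, $\eta$ and $\epsilon$. **Output:** a labeling $\hat f$.

1. Set $R=[n]$ and $T=\lceil(2/\gamma)\ln(2/\epsilon)\rceil$.
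2. For at most $T$ rounds, while $|R|>\epsilon n/2$: embed $R$ by Lemma 2.3, run Algorithm 1, and remove the newly labeled examples from $R$.
3. Give the label $+1$ to the examples still in $R$.

---

One point needs care. The set $R$ depends on earlier answers, and hence on the noise, so we cannot treat it as fixed when proving (3). However, the algorithm receives only $Q$ bits in total. Once its coins are fixed, fewer than $2^Q$ sets $R$ can arise, and a polynomially large pool allows a union bound over all of them.

# Supplementary Material

## A Omitted Proofs in Section 2

We use Hoeffding's inequality in one form. A sum of $m$ independent variables, each confined to an interval of length $2$, falls more than $\rho m$ below its mean with probability at most $e^{-\rho^2m/2}$.

### A.1 Proof of Theorem 2.2

*Step 1.* The question "is $c_j\ge\tau$?" is a TSQ: take $\phi(i,y)=y\,(u_i)_j/m$ for $i\in R$, and $\phi(i,y)=0$ otherwise. Binary search finds each coordinate to within $\rho/D$, so $\|\hat c-c\|\le\rho$.

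*Step 2.* Every update satisfies $g\cdot w=\hat c\cdot w-\lambda N(w)\le0$ and $\|g\|\le1+\rho+\lambda\le2$. It therefore increases $\|w\|^2$ by at most $4$. By (3) and (2), it also satisfies
$$g\cdot v\;\ge\;c\cdot v-\rho-\lambda N(v)\;\ge\;\frac\epsilon2N(v)-2\rho\;\ge\;2\rho .$$
After $t$ updates we have $2\rho t\le w\cdot v\le\|w\|\le2\sqrt t$, so $t\le1/\rho^2$. Thus the loop ends with $\hat c\cdot w>\lambda N(w)$. In particular $w\neq0$, and after scaling to unit length,
$$c\cdot w\ge\lambda N(w)-\rho. \tag{5}$$

*Step 3.* Let $L=\sum_{i\in R}|z_i|$ be the number of assigned labels, and let $W$ be the number of wrong ones. Since $\sum_{i\in R}y_iz_i=L-2W$,
$$X:=\sum_{i\in R}\big(y_iz_i-(\beta-\epsilon)|z_i|\big)=2\big((\eta+\epsilon/2)L-W\big).$$
By (4), (5) and (2),
$$\mathbf{E}L\ge\gamma m,\qquad \mathbf{E}X\ge m\Big(\frac\epsilon2N(w)-\rho\Big)\ge3\rho m .$$
Both $L$ and $X$ are sums of $m$ independent terms, and each term takes at most two values, at distance at most $2$. By Hoeffding's inequality, with probability at least $1-2e^{-\rho^2m/2}$ we have both $L\ge(\gamma-\rho)m\ge\gamma m/2$ and $X\ge0$. The latter says that $W\le(\eta+\epsilon/2)L$. $\square$

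### A.2 Proof of Theorem 1.3

Algorithm 2 makes at most
$$Q=TD\lceil\log_2(D/\rho)\rceil=O\big(d^2\log(2/\epsilon)\log(2d/\epsilon)\big)$$
queries. Set $n_0=4\big(Q+1+\ln(1/\delta)\big)/(\rho^2\epsilon)$ and let $n\ge n_0$. Every round has $|R|>\epsilon n/2\ge2D$, so Lemma 2.3 applies. The running time is $\mathrm{poly}(n)$ because $Q$ and $1/\rho^2$ are at most $n$. Put
$$p=e^{-\rho^2\epsilon n/4}\le\delta\,2^{-Q-1}.$$

First consider a fixed set $R$ with $|R|>\epsilon n/2$. Its embedding does not depend on the labels, and we fix a vector $v$ for it as in Definition 2.1. The variables $y_i(v\cdot u_i)\in[-1,1]$ are independent, with means
$$(1-2\eta_i)\,|v\cdot u_i|\ge\beta\,|v\cdot u_i|.$$
By Hoeffding's inequality, (3) fails for $R$ with probability at most $p$.

Now draw all the algorithm's coins in advance and condition on them. They are independent of the labels. The set $R$ at the start of a round is then determined by the answers received so far, which form a binary string of length less than $Q$. So $R$ belongs to a family of fewer than $2^Q$ sets, and this family does not depend on the labels. By a union bound, the probability that (3) fails in some round is at most $2^Qp$.

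Next, for a given round, condition instead on the labels and the coins of earlier rounds. The coins of this round are fresh. By Theorem 2.2, the probability that (3) holds in this round but the conclusion of that theorem fails is at most $2p$.

Hence the conclusion of Theorem 2.2 holds in every round, except with probability at most $(2^Q+2T)p\le2^{Q+1}p\le\delta$. In that case the rounds together make at most $(\eta+\epsilon/2)n$ mistakes. Since $(1-\gamma/2)^T\le\epsilon/2$, at most $\epsilon n/2$ examples remain at the end. Therefore $\mathrm{err}(\hat f)\le\eta+\epsilon$. $\square$

### A.3 Proof of Lemma 2.3

Let $m=|R|$. Given weights $a_i\ge0$ on $R$, not all zero, let $V$ be the span of the examples with positive weight, and use orthonormal coordinates on $V$. Define
$$M=\sum_{i:\,a_i>0}a_ix_ix_i^\top,\qquad \ell_i=a_i\,x_i^\top M^{-1}x_i,$$
with $\ell_i=0$ when $a_i=0$. The *leverage scores* $\ell_i$ sum to $\mathrm{tr}(M^{-1}M)=\dim V$. Call the weights *balanced* if $\ell_i\le4D/m$ for all $i$.

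Balanced weights give a spread embedding. Compute a Cholesky factorization $M=GG^\top$ and put
$$u_i=\sqrt{\gamma m a_i}\;G^{-1}x_i,$$
with $u_i=0$ when $a_i=0$. Then $\|u_i\|^2=\gamma m\ell_i\le1$ and $\frac1m\sum_iu_iu_i^\top=\gamma I$. Let $v$ be the unit vector along $G^\top\mathrm{proj}_V(w^*)$, which is nonzero by (1). Each $v\cdot u_i$ is a nonnegative multiple of $w^*\cdot x_i$, so $h_i(v\cdot u_i)\ge0$.

To find balanced weights, we use Theorem 2.4 of [5] with uniform marginals $k/s$ and precision $k/s$.

**Theorem A.1** (Dadush and Ramachandran [5]). *Given $s$ vectors spanning $\mathbb{R}^k$, a deterministic algorithm using $\mathrm{poly}(s)$ operations returns either positive weights whose leverage scores are all at most $2k/s$, or a subset $J$ of the vectors with $|J|>(s/k)\,\mathrm{rank}(J)$.*

Apply this to the examples of $R$ inside their span. Whenever it returns a subset $J$, apply it again to $J$. Each such step lowers the rank and raises the ratio of size to rank, which starts at $m/D$ or more. The rank stays positive because the examples are nonzero. Within $D$ calls we therefore obtain weights with leverage scores at most $2D/m$. Giving weight zero to the discarded examples yields balanced weights on $R$. $\square$

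## B Balanced Weights without Theorem A.1

For rational examples, the following procedure finds balanced weights in time polynomial in the length of the input. Using it changes neither $Q$ nor $n_0$.

**General position.** After scaling by positive integers, assume $x_i\in\mathbb{Z}^D$ with entries at most $2^b$ in absolute value. By (1), the system $h_i(w\cdot x_i)\ge1$, $i\in[n]$, is feasible. By Cramer's rule it has a solution with entries at most $D!\,2^{bD}$ in absolute value, and we take this solution as $w^*$. Apply the standard perturbation along the moment curve,
$$x_i\leftarrow Kx_i+(1,i,\dots,i^{D-1}),\qquad K=(2^bnD)^{D^2}.$$
Condition (1) still holds, since $D\cdot D!\,2^{bD}n^{D-1}<K$. Modulo $K$, the determinant of any $D$ of the new vectors equals a Vandermonde determinant, which is nonzero and smaller than $K$ in absolute value. So any $D$ of the new vectors have a nonzero integer determinant.

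**Halving.** Start with $a_i=1$ for all $i\in R$. While some $\ell_i>4D/m$, halve $a_i$ for the first such $i$. The weights are balanced when this stops, so it remains to bound the number of steps.

The matrix $M$ only decreases in the positive semidefinite order, so no quantity $x_j^\top M^{-1}x_j$ ever decreases. An index that has been halved therefore keeps $\ell_i>2D/m$ from then on. The scores sum to $D$, so fewer than $m/2$ indices are ever halved. Since $m\ge2D$, at least $D$ weights remain equal to $1$, and hence $\det M\ge1$ throughout.

Each halving multiplies $\det M$ by $1-\ell_i/2\le e^{-2D/m}$. If $M_0$ is the initial matrix, the number of steps is thus at most
$$\frac m{2D}\ln\det M_0\le\frac m2\ln\mathrm{tr}\,M_0=\mathrm{poly}(n,b).\qquad\square$$
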